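# Generating Representative Association Rules and Reducts in Order of Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Nguyen identified the representative association rules of a template with approximate reducts, and proposed a heuristic for finding $k$ short ones. We solve this problem with a guarantee. For a table with $n$ objects, a template with $m$ descriptors and any confidence threshold, a deterministic algorithm lists all representative rules of the template so that no rule is more than $1+\ln n$ times as long as a later one. After $k$ rules, the next takes time $n^{\log_2 k}\,\mathrm{poly}(n,m,k)$. Unless NP has quasi-polynomial algorithms, the factor is asymptotically optimal even for the first rule. The method applies to the minimal covers of any integer polymatroid function of polynomially bounded rank. We reduce ranking these covers, in incremental quasi-polynomial time, to finding one light cover inside a given set. The reduction loses nothing in the approximation factor, so an exact solver gives the exact order.

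## 1 Introduction

A single template can have exponentially many representative association rules, and an analyst can read only a few. Short rules are the most useful, since they imply the largest families of other rules. Nguyen and Nguyen [1] showed that representative rules are $\alpha$-reducts of a decision table and that finding a shortest one is NP-hard. They singled out three tasks: finding one short reduct, finding $k$ short reducts, and finding all reducts. For the second they gave a beam search without a guarantee.

The first and third tasks are well studied. The greedy algorithm finds one solution within a logarithmic factor of the optimum [19], and this factor is best possible unless P = NP [10]. All solutions can be listed in incremental quasi-polynomial time. This was proved for minimal hitting sets by Fredman and Khachiyan [12], for partial hitting sets in [7], and for polymatroid inequalities with quasi-polynomially bounded thresholds in [5]. These algorithms give no guarantee on when the short solutions appear.

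The second task is harder because length and minimality must be controlled together. Lawler's ranking method [17] would rank all confident antecedents, including the many supersets of those already found. Its subproblems cannot simply be restricted to minimal solutions, since deciding whether a set extends to a minimal hitting set is NP-complete [6].

Ajami and Cohen [2] list set covers in approximate order with polynomial delay, but their bound counts non-minimal covers as outputs. The closest work is that of Kobayashi, Kurita and Wasa [15]. For hypergraphs with edges of constant size $q$, they list light minimal hitting sets in incremental polynomial time with factor $(q+4)(q-1)/2$. For vertex covers they obtain factor 3 with polynomial delay. Exact order by cardinality is known for special structures, such as maximal common independent sets of two matroids [16]. For arbitrary tables we know of no earlier incremental quasi-polynomial algorithm with even a polylogarithmic factor.

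In this paper we show that the $k$-th rule can be approximated as well as the first. Let $r$ be the number of objects that an antecedent must exclude, or more generally the rank of a polymatroid function.

- Any algorithm that finds one solution within factor $\rho\ge1$, on every restriction of the instance, yields a listing with the same factor. The next solution costs $m^{O(\log r\log 2k)}$ steps and calls (Theorem 3).
- The greedy factor $H(r)=1+\frac12+\dots+\frac1r$ is attained without any oracle for optimization, in $r^{\log_2 k}\,\mathrm{poly}(r,m,k)$ steps per solution (Theorem 5). For polymatroid functions given by evaluation, the exponent $\log_2k$ is optimal within a factor of two (Theorem 2).
- For ordinary reducts, and for rules of confidence 1, the greedy factor is attained within a time bound of the same form as that of [12] (Theorem 6). For edges of constant size $q$ the factor of [15] drops to $q$ (Theorem 7).

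Section 2 fixes the notation and Section 3 gives the lower bounds. Section 4 proves the reduction. Section 5 applies it to association rules and reducts, and Section 6 lists open questions.

## 2 Basic notions

We write $S+v$ and $S-v$ for adding and removing one element. The symbol $\log$ denotes the binary logarithm.

### 2.1 Templates and representative rules

Consider an information table with $n$ objects. A *descriptor* is a condition such as $(a=v)$ on an attribute, and a *template* is a conjunction of descriptors. Fix a template with descriptor set $V$, where $|V|=m$. For $P\subseteq V$, let $\mathrm{support}(P)$ count the objects satisfying every descriptor in $P$. Assume that $s=\mathrm{support}(V)\ge1$.

We identify $P$ with the rule $\bigwedge P\Rightarrow\bigwedge(V\setminus P)$. Its length is $|P|$ and its confidence is $s/\mathrm{support}(P)$. Following [1], the rule is *$c$-representative*, for $c\in(0,1]$, if $P$ is inclusion-minimal among the sets of confidence at least $c$.

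### 2.2 Covers

An integer-valued function $f$ on the subsets of $V$ is a *polymatroid function* if it is nondecreasing and submodular and $f(\emptyset)=0$. Its *rank* is $r=f(V)$. The *deficiency* of $S$ is $d(S)=r-f(S)$, and $S$ is a *cover* if $d(S)=0$. Minimality always refers to inclusion.

For a template, put
$$r=\max\{0,\;n-\lfloor s/c\rfloor\},\qquad f(P)=\min\{r,\;n-\mathrm{support}(P)\}.\tag{1}$$
This is a truncated coverage function, hence a polymatroid function. Its minimal covers are exactly the $c$-representative rules. In the same way, counting the edges met by a set gives the minimal hitting sets of a hypergraph. Counting the entries of a discernibility matrix met by a set, up to a threshold, gives reducts and $\alpha$-reducts.

**Lemma 1.** *If $C$ is a cover and $K\subseteq C$, then*

1. $\sum_{v\in C\setminus K}d(C-v)\le d(K)$;
2. $d(K+v)+d(C-v)\le d(K)$ *for every* $v\in C\setminus K$.

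*Proof.* Add the elements of $C\setminus K$ to $K$ one at a time. The gains in $f$ sum to $d(K)$. By submodularity, the gain of $v$ is at least $f(C)-f(C-v)=d(C-v)$. This proves part 1. Adding $v$ first proves part 2. ∎

We assume $m,r\ge2$, since otherwise minimal covers have at most one element and can be sorted directly. Put $L=\lfloor\log r\rfloor$.

Elements have positive rational weights, and $w(S)=\sum_{v\in S}w(v)$. Length is the case $w\equiv1$. An evaluation of $f$ counts as one step, and we suppress polynomial factors in the bit length of the weights.

### 2.3 Ordered generation

A listing $P_1,P_2,\dots$ of all minimal covers, without repetition, is *$\rho$-ordered* if $w(P_i)\le\rho\,w(P_j)$ whenever $i<j$ (cf. [11]). Then $w(P_i)$ is at most $\rho$ times the $i$-th smallest weight, because one of the $i$ lightest minimal covers is absent from $P_1,\dots,P_{i-1}$.

Let $G$ be a list of $k$ distinct minimal covers. A minimal cover outside $G$ is *new*. A $\rho$-ordered listing is obtained by repeatedly solving the following problem.

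> **$\rho$-Next.** Given $G$, find a new minimal cover whose weight is at most $\rho$ times the least weight of a new minimal cover, or report that none exists.

A set is *free* if it contains no member of $G$. Every new minimal cover is free, and every minimal cover inside a free set is new.

A *$\rho$-solver* takes a cover $Z$ and returns a cover inside $Z$ whose weight is at most $\rho$ times the least possible. We always prune its answer to a minimal cover. One call on $V$ solves $\rho$-Next for $k=0$, so we assume $k\ge1$.

### 2.4 Known results

We use three published results.

**(W)** For a polymatroid function of rank $r\ge1$, repeatedly adding an element of largest gain per unit weight produces a cover of weight at most $H(r)$ times the optimum [19].

**(E1)** For every $M$ there is an explicit 8-regular multigraph on $M^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<1$ (Margulis, Gabber and Galil; see [13, Section 8]).

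**(E2)** Suppose that the nontrivial normalized eigenvalues of a regular multigraph have absolute value at most $\lambda$. A random walk of $t$ steps from a uniform vertex stays inside a set of density $b>6\lambda$ with probability between $b(b-2\lambda)^t$ and $b(b+2\lambda)^t$ ([3]; see [13, Section 3]).

## 3 Limits of ordered generation

We first record what cannot be improved.

**Theorem 1.** *Fix $c\in(0,1]$ and $\delta>0$. Unless every problem in NP has a deterministic quasi-polynomial algorithm, no such algorithm finds a $c$-representative rule of a given template within factor $(1-\delta)\ln n$ of the shortest.*

*Proof.* For every $\delta'>0$, approximating Set Cover on $n_0$ elements within $(1-\delta')\ln n_0$ is NP-hard [10]. Given an instance, introduce one descriptor for each set, and one object satisfying all descriptors. For each element, add $\lfloor1/c\rfloor$ objects that violate exactly the descriptors of the sets containing it.

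Then $s=1$, and $\mathrm{support}(P)\le\lfloor1/c\rfloor$ holds exactly when $P$ is a set cover. Since $\ln n=\ln n_0+O(1)$, the claim follows. ∎

The same table shows that, for any fixed $c$, a polynomial algorithm for $\rho$-Next with any factor would list minimal hitting sets in output-polynomial time. No such algorithm is known [14]. For polymatroid functions given by queries there is an unconditional bound. It uses a function from the sharpness examples of [5].

**Theorem 2.** *Let $t,l\ge2$, $m=tl$, $r=2^t$ and $k=t\binom l2$. A deterministic algorithm that accesses $f$ only through evaluations and a 1-solver needs, in the worst case, at least*
$$l^t\ \ge\ r^{\frac12\log(2k/t)}$$
*queries to decide whether a list of $k$ minimal covers is complete.*

*Proof.* Use unit weights and split $V$ into $t$ blocks of size $l$. Put $d(S)=0$ if $S$ contains two elements of one block, and $d(S)=2^{t-|S|}$ otherwise. For a set $X$ with exactly one element in each block, let $d_X$ agree with $d$ except that $d_X(X)=0$.

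Each of these nonnegative functions is at least halved when an element is added. Thus
$$d(S+u)+d(S+v)\le d(S)\le d(S)+d(S+u+v)$$
for distinct $u,v\notin S$, and likewise for $d_X$. So $r-d$ and $r-d_X$ are polymatroid functions.

Let $G$ consist of all pairs inside blocks. This list is complete for $d$, whereas $X$ is a new minimal cover for $d_X$. Let the solver return the first such pair in its input whenever there is one. This answer is optimal for all the functions. Only a query on $X$ itself then distinguishes $d$ from $d_X$, so all $l^t$ sets $X$ must be queried. Finally, $l^t=r^{\log l}$ and $l^2\ge2k/t$. ∎

Taking $t$ large and then $l\to\infty$ rules out a query bound $r^{\gamma\log k}\,\mathrm{poly}(r,m,k)$ for every $\gamma<1/2$.

## 4 From one optimal rule to $k$ optimal rules

Our aim is to construct a small family of free sets, one of which contains a lightest new minimal cover $X$. A solver applied to that set must return a new solution, and its guarantee applies relative to $X$.

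There are two tools. If every known solution has much weight outside $X$, we can destroy all of them at once without touching $X$. If some known solution is close to $X$, we can borrow almost all of it and halve the deficiency.

### 4.1 Separating families

**Lemma 2.** *For integers $k,h\ge1$, one can construct deterministically, in time $(mk)^{O(h)}$, a family $\mathcal O(k,h)$ of subsets of $V$ that includes $\emptyset$ and has the following property. Given $A\subseteq V$ and at most $k$ nonempty sets $B_i\subseteq V\setminus A$ with $w(B_i)\ge w(A)/h$, some $O\in\mathcal O(k,h)$ misses $A$ and meets every $B_i$.*

This is a weighted form of random separation [8]. For $A\neq\emptyset$, omitting each $v$ from $O$ independently with probability $(2k)^{-h\,w(v)/w(A)}$ succeeds with probability at least $\frac12(2k)^{-h}$. We remove the randomness by pairwise independence and expander walks, in the manner of [18].

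*Proof.* Include $\emptyset$ and $V$ in the family. The latter handles $A=\emptyset$. Otherwise one of the numbers $2^jw(v)$, with $v\in V$ and $0\le j\le\lceil\log m\rceil$, is a value $W$ with $w(A)\le W\le2w(A)$. We carry out the construction for each of these numbers and analyse this one.

Choose a prime $p$ between $16m$ and $32m$, and put
$$\pi(v)=\frac1p\left\lceil\frac p{16}\min\{1,\,w(v)/W\}\right\rceil .$$
Extend $\pi$ additively to sets. Then $\pi(v)\le1/8$, $\pi(A)\le1/8$ and $\pi(B_i)\ge1/(32h)$. Replace each $B_i$ by a minimal subset satisfying the last inequality, so that also $\pi(B_i)\le1/4$.

Identify $V$ with a subset of $\mathbb Z_p$. For uniform $(a,b)\in\mathbb Z_p^2$, let
$$J(a,b)=\{v:\ (av+b)\bmod p<p\,\pi(v)\}.$$
The events $v\in J$ are pairwise independent and have probabilities $\pi(v)$. Hence $J$ misses $A$ with probability $\mu\ge7/8$. For $v\in B_i$,
$$\Pr[J\cap(A\cup B_i)=\{v\}]\ \ge\ \pi(v)\bigl(1-\pi(A\cup B_i)\bigr)\ \ge\ \tfrac58\pi(v).$$
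These events are disjoint and each implies that $J$ misses $A$. So $J$ misses $A\cup B_i$ with probability at most $\mu-\frac1{64h}\le\mu(1-\frac1{64h})$.

Let $\Omega=(\mathbb Z_p^2)^{128h}$. For $\omega\in\Omega$, let $J(\omega)$ be the union of the $128h$ corresponding sets. The set $\Gamma$ of those $\omega$ for which $J(\omega)$ misses $A$ has density
$$\beta=\mu^{128h}\ \ge\ \beta_0:=(7/8)^{128h}.$$
The set $\Gamma_i$ of those for which $J(\omega)$ misses $A\cup B_i$ has density at most $\beta e^{-2}<\beta/7$. Since $|\Gamma|\ge42$, we can enlarge $\Gamma_i$ to have density between $\beta/7$ and $\beta/6$.

The number $|\Omega|$ is a square. A power of the graph in (E1) therefore gives a graph on $\Omega$ of degree $2^{O(h)}$ with $\lambda\le\beta_0/50$. Put $t=\lceil\log k\rceil$. For every walk $\omega_0,\dots,\omega_t$, add $\bigcup_jJ(\omega_j)$ to the family. There are $(mk)^{O(h)}$ walks.

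By (E2), a random walk stays in $\Gamma$ with probability at least $(\beta/2)^{t+1}$. It stays in $\Gamma_i$ with probability at most $(\beta/6+\beta/25)^{t+1}\le(\beta/4)^{t+1}$. As $k<2^{t+1}$, some walk stays in $\Gamma$ and stays in no $\Gamma_i$. Its set misses $A$ and meets every $B_i$. ∎

### 4.2 The search tree

For $S\subseteq Z\subseteq V$, write
$$G(Z)=\{g\in G:g\subseteq Z\},\qquad\theta(S,Z)=\min_{g\in G(Z)}w(g\setminus S),$$
with $\theta(S,Z)=\infty$ if $Z$ is free. If $S$ is free, then $\theta(S,Z)>0$.

Removing one element from a known solution and completing the remainder is the basic move of [9, 15]. We need it in the following form.

**Lemma 3.** *Let $S\subseteq Z$ be free, let $g\in G(Z)$ attain $\theta(S,Z)$, and let $v\in g\setminus S$. Then $S\cup(g-v)$ is a free subset of $Z-v$.*

*Proof.* The inclusion is clear. A member $g'$ of $G$ inside this set would belong to $G(Z)$ and satisfy $g'\setminus S\subseteq(g\setminus S)-v$. This contradicts the choice of $g$. ∎

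We now define a tree. Its nodes are pairs $(K,Z)$ with $K\subseteq Z\subseteq V$, and its root is $(\emptyset,V)$. The deficiency of a node is $d(K)$. A node of deficiency zero is *terminal* and has no children. All other nodes are *active*.

At an active node, an element $v\in Z\setminus K$ is *critical* if

- $d(K+v)=0$, or
- some $g\in G(Z)$ contains $v$ and satisfies $d(K\cup(g-v))>d(K)/2$.

Let $Z^\circ$ be $Z$ without its critical elements. The node has two kinds of children:

- an *insertion* $(K+v,\ Z)$ for each critical $v$;
- an *exchange* $(K\cup(g-v),\ Z^\circ-v)$ for each $g\in G(Z^\circ)$ and $v\in g\setminus K$.

The next estimate is in the spirit of the polymatroid inequality of [5].

**Lemma 4.** *Each child has at most half the deficiency of its parent. The tree has at most $r^{2+\log k}$ active nodes, each with at most $m(k+1)$ children.*

*Proof.* For an insertion, either $d(K+v)=0$ or halving follows from Lemma 1(2) with $C=K\cup g$. For an exchange, halving holds because $v$ is not critical. The bound on the number of children is immediate.

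Put $a=2+\log k$. We show by induction that the subtree of a node of deficiency $D\ge1$ has at most $D^a$ active nodes. This is clear for $D=1$.

Let $D\ge2$. By Lemma 1(1), each $g$ makes at most one element critical through the second condition. So at most $k$ insertions are active. By the same lemma, the exchanges belonging to one $g$ have deficiencies $D_v\le D/2$ with sum at most $D$. Hence $\sum_vD_v^a\le2(D/2)^a$. The total is at most
$$1+3k(D/2)^a=1+\tfrac34D^a\le D^a.\qquad∎$$

**Lemma 5.** *For each new minimal cover $X$ there is a path $(K_0,Z_0),\dots,(K_t,Z_t)$ from the root with these properties.*

1. *Every $K_j\cup X$ is a free subset of $Z_j$.*
2. *Every insertion adds an element of $X$.*
3. *There are at most $L$ exchanges. At an exchange from node $j$ we have $K_j\cup X\subseteq Z_j^\circ$ and*
$$w(K_{j+1}\setminus X)\le w(K_j\setminus X)+\theta_j,\qquad\text{where }\theta_j=\theta(K_j\cup X,Z_j^\circ)<\infty.$$
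4. *Either the last node is terminal, or $Z_t^\circ$ is free and contains $X$.*

*Proof.* Property 1 holds at the root. Suppose that it holds at an active node $(K,Z)$. If $X$ contains a critical element, insert it. Otherwise $K\cup X\subseteq Z^\circ$. If $Z^\circ$ is free, stop. If it is not, take the exchange given by Lemma 3 for the sets $K\cup X$ and $Z^\circ$. This preserves property 1 and gives the weight bound.

No exchange is taken when $d(K)=1$. Indeed, $K\cup X$ is a cover, so by submodularity some $v\in X\setminus K$ has positive gain over $K$, and this $v$ is critical. By halving, a path has at most $L$ nodes of deficiency at least 2. ∎

### 4.3 The reduction

The exchanges bring in elements outside $X$, which appears to cost weight. The next proof avoids this cost. It uses the cover at the end of the path only to locate $X$, and then returns to the most expensive exchange.

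**Theorem 3.** *Let $f$ be a polymatroid function of rank $r$ on $m$ positively weighted elements, and let $G$ be a list of $k$ minimal covers. In deterministic time*
$$m^{O(\log r\,\log 2k)}$$
*one can construct a family of free covers such that every lightest new minimal cover lies inside one of them. Consequently, for every $\rho\ge1$, the problem $\rho$-Next can be solved with this many steps and calls to a $\rho$-solver.*

*Proof.* Form the following candidates:

- $Z^\circ$, for every active node $(K,Z)$;
- $C$, for every terminal node $(C,Z')$;
- $Z^\circ\setminus\bigl(R\cup(O\setminus C)\bigr)$, for every terminal node $(C,Z')$, every proper ancestor $(K,Z)$ of it, every $O\in\mathcal O(k,2L)$, and every $R\subseteq V$ with $|R|\le2L\ln k+1$.

Keep the candidates that are free covers. There are at most $(m+1)^{2L\ln k+1}$ choices of $R$, so Lemmas 2 and 4 give the time bound.

Let $X$ be a lightest new minimal cover, and take its path from Lemma 5. If the path ends at an active node, a candidate of the first kind works. Otherwise $C=K_t$ is a free cover. If there was no exchange, then $C\subseteq X$, so $C=X$ and a candidate of the second kind works.

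In the remaining case, choose an exchange $j$ for which $\theta_j$ is largest, and put $\theta=\theta_j$ and $Q=C\setminus X$. The free cover $C$ contains a new minimal cover, so $w(C)\ge w(X)$. Together with Lemma 5, this gives
$$w(X\setminus C)\ \le\ w(Q)\ \le\ L\theta.\tag{2}$$

We have $X\subseteq Z_j^\circ$, and every $g\in G(Z_j^\circ)$ satisfies $w(g\setminus X)\ge\theta$. Call such a $g$ *inner* if $w(g\cap Q)\ge\theta/2$, and *outer* otherwise. We hit both kinds using only elements outside $X$.

For an outer $g$, the set $B_g=g\setminus(C\cup X)$ satisfies
$$w(B_g)>\theta/2\ge w(X\setminus C)/(2L).$$
Lemma 2 with $A=X\setminus C$ gives a set $O\in\mathcal O(k,2L)$ that misses $X\setminus C$ and meets every $B_g$. Thus $O\setminus C$ misses $X$ and meets every outer $g$.

For any nonempty family $G'$ of inner sets, (2) gives
$$\sum_{v\in Q}w(v)\,\bigl|\{g\in G':v\in g\}\bigr|=\sum_{g\in G'}w(g\cap Q)\ \ge\ |G'|\,\frac{w(Q)}{2L}.$$
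Here $Q\ne\emptyset$, since $\theta>0$. So some element of $Q$ belongs to at least a $1/(2L)$ fraction of $G'$. Choose such elements repeatedly for the inner sets not yet met. After $i$ choices, at most $ke^{-i/(2L)}$ sets remain. We obtain a set $R\subseteq Q$ of size at most $2L\ln k+1$ that meets every inner $g$.

The candidate $Z_j^\circ\setminus(R\cup(O\setminus C))$ therefore contains $X$ and is free.

To solve $\rho$-Next, call the solver on every retained candidate and return the lightest answer. Every answer is new, and one has weight at most $\rho\,w(X)$. No candidate is retained exactly when $G$ is complete. ∎

For example, linear programming is a 1-solver for hypergraphs with a totally unimodular incidence matrix. Their minimal hitting sets can thus be listed in exact order of weight in incremental quasi-polynomial time.

When the factor exceeds 1, a smaller family suffices.

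**Theorem 4.** *Given a $\rho$-solver and an integer $h\ge1$, the problem $\max\{\rho,\,1+L/h\}$-Next can be solved deterministically with $r^{2+\log k}(mk)^{O(h)}$ steps and solver calls.*

*Proof.* Take as candidates $K$ for every terminal node, and $K\cup(Z^\circ\setminus O)$ for every active node and every $O\in\mathcal O(k,h)$. Call the solver on those that are free covers, and return the lightest answer. Lemmas 2 and 4 bound the cost.

Follow the path of a lightest new minimal cover $X$. If it ends at an active node, then $O=\emptyset$ gives a free candidate containing $X$.

Suppose next that some exchange has $\theta_j\ge w(X)/h$. Apply Lemma 2 to $A=X$ and the sets $g\setminus(K_j\cup X)$ for $g\in G(Z_j^\circ)$. The resulting candidate $K_j\cup(Z_j^\circ\setminus O)$ is again free and contains $X$. In both cases some answer weighs at most $\rho\,w(X)$.

Otherwise $K_t$ is a free cover of weight at most $(1+L/h)\,w(X)$. The answer on $K_t$ is a subset of it and is no heavier. ∎

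## 5 Searching for $k$ short association rules by greedy methods

We now obtain the guarantee for the problem of [1].

**Theorem 5.** *For every polymatroid function of rank $r$, the problem $H(r)$-Next can be solved deterministically in $r^{\log k}(rmk)^{O(1)}$ steps. In particular, for every table, template and threshold $c\in(0,1]$, the $c$-representative rules of the template can be listed in $(1+\ln n)$-order of length, or of any positive additive weight. After $k$ rules, the next rule is found, or completeness is established, in time*
$$n^{\log k}\,(nmk)^{O(1)}.$$

*Proof.* By (W), the greedy algorithm restricted to a cover $Z$ is an $H(r)$-solver. Apply Theorem 4 with $h=2$, and note that
$$1+L/2\le H(2^L)\le H(r).$$
For the function (1) we have $r\le n$ and $H(r)\le1+\ln n$, and each evaluation is one support count. ∎

The resulting algorithm accesses the table only through support counts, as do the heuristics of [1].

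---

**Next short representative association rule**

**Input:** a table, a template, a threshold $c$, and a list $G$ of $k\ge1$ of its $c$-representative rules.

**Output:** a new rule within factor $H(r)$ of the shortest new rule, or "complete".

1. Build the tree of Section 4.2 and the family $\mathcal O(k,2)$.
2. Collect $K$ for each terminal node, and $K\cup(Z^\circ\setminus O)$ for each active node and each $O\in\mathcal O(k,2)$.
3. Discard the sets that have confidence below $c$ or contain a member of $G$.
4. If no set remains, return "complete".
5. Run the greedy algorithm inside each remaining set, and prune its result.
6. Return the shortest result.

---

The listing also produces all rules up to a prescribed length $\ell$. Stop at the first output longer than $H(r)\ell$. By then every representative rule of length at most $\ell$ has appeared. The total time is quasi-polynomial in the input size and the number of representative rules of length at most $H(r)\ell$, however many longer ones exist.

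### 5.1 The Example

We adapt the example of [1], with $c=1$ and descriptors $1,\dots,5$. Eight objects fail the template. They violate the descriptor sets
$$245,\quad134,\quad234,\quad1234,\quad135,\quad235,\quad345,\quad15.$$
The representative antecedents are $35$, $45$, $123$, $124$, $125$ and $134$. Suppose that $G=\{35,45\}$.

The root has deficiency 8, while $d(\{3\})=2$ and $d(\{4\})=d(\{5\})=3$. No descriptor is critical there.

The exchange $(\{3\},V-5)$ has the free set $Z^\circ=1234$. At the exchange $(\{5\},V-3)$, only descriptor 4 is critical, which gives the free set $Z^\circ=125$. Every missing rule lies inside one of these two sets, and a search inside either set cannot return a known rule.

### 5.2 The algorithms for ordinary reducts

For $c=1$, covers are the hitting sets of a hypergraph. Each object that fails the template contributes the edge of descriptors it violates. Ordinary reducts have the same form, with the nonempty entries of the discernibility matrix as edges.

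In this subsection $r$ is the number of edges and $d(K)$ counts the edges missed by $K$. Put $N=\max\{16,\,m+r+k\}$. We combine our method with the frequency branching of Fredman and Khachiyan [12].

**Theorem 6.** *For minimal hitting sets, $H(r)$-Next can be solved deterministically in time $N^{O(\log N/\log\log N)}$.*

*Proof.* Put $\chi=\sqrt{\log N}\ge2$. We build another tree with root $(\emptyset,V)$. A node $(K,Z)$ is a leaf if $d(K)=0$ or $Z$ is free. At any other node, call $v\in Z\setminus K$ *frequent* if it belongs to more than $d(K)/\chi$ of the edges missed by $K$. Now let $Z^\circ$ be $Z$ without its frequent elements. There are two branching rules.

- **Rule A.** If some frequent element belongs to more than $|G(Z)|/\chi$ members of $G(Z)$, fix one such $v$. The children are $(K+v,Z)$ and $(K,Z-v)$.
- **Rule B.** Otherwise create a child $(K+v,\ Z\setminus(e-v))$ for every frequent $v$ and every edge $e\ni v$ missed by $K$. Also create the exchanges $(K\cup(g-v),\ Z^\circ-v)$ for $g\in G(Z^\circ)$ and $v\in g\setminus K$.

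The candidates of a node are $K$, $Z$ and, where Rule B applies, the sets $K\cup(Z^\circ\setminus O)$ for $O\in\mathcal O(k,2)$. Inside each candidate that is a free cover, complete $K$ greedily and prune the result. Return the lightest result, or report completeness if there is none.

*Running time.* Consider the product $d(K)\,|G(Z)|$. It is at most $N^2$ at the root and at least 1 wherever a rule applies. Neither factor increases along a path.

Rule A multiplies the product by at most $1-1/\chi$. Rule B multiplies it by at most $1/\chi$. Indeed, in a child of the first kind every remaining member of $G$ meets $e$, and so contains $v$. In an exchange every edge still missed contains $v$, which is not frequent.

A path thus uses Rule A at most $2\chi\ln N+1$ times, with two choices each time. It uses Rule B at most $2\log N/\log\chi+1$ times, with at most $N^2$ choices each time. A node is determined by its depth and these two sequences of choices. Hence there are $N^{O(\log N/\log\log N)}$ nodes, and each takes polynomial time.

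*Approximation.* Let $X$ be a lightest new minimal cover, and put $\eta(K)=H(\max\{1,d(K)\})$. We follow a path while maintaining a free cover $S$ such that
$$K\subseteq S\subseteq Z\cap(K\cup X),\qquad w(K\setminus X)\le\bigl(H(r)-\eta(K)\bigr)w(X).\tag{3}$$
At the root take $S=X$. If a free candidate contains $S$, apply (W) to $P\mapsto f(K\cup P)-f(K)$ on that candidate. The greedy completion weighs at most
$$w(K)+\eta(K)\,w(S\setminus K)\ \le\ w(K\setminus X)+\eta(K)\,w(X)\ \le\ H(r)\,w(X).$$
The same bound holds for the free cover $K$ when $d(K)=0$. So reaching a leaf suffices.

Under Rule A, take the first child if $v\in S$ and the second otherwise. This preserves (3).

Under Rule B, first shrink $S$ until it is minimal among the covers containing $K$. If $S$ contains a frequent $v$, there is an edge $e$ with $e\cap S=\{v\}$. The child for $v$ and $e$ preserves (3).

Otherwise $S\subseteq Z^\circ$. Also $d(K)\ge2$, since an element of $S$ in the only missed edge would be frequent. If $\theta(S,Z^\circ)\ge w(X)/2$, apply Lemma 2 to $A=S\setminus K$ and the sets $g\setminus S$ for $g\in G(Z^\circ)$. This gives a free candidate containing $S$, and we are done.

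If $\theta(S,Z^\circ)<w(X)/2$, take the exchange from Lemma 3 and replace $S$ by $S\cup(g-v)$. The weight $w(K\setminus X)$ grows by less than $w(X)/2$. The value $\eta(K)$ falls by at least $1/2$, because $H(D)-H(\lfloor D/2\rfloor)\ge1/2$ for $D\ge2$. So (3) is preserved. ∎

Finally, suppose that every object violates at most $q$ descriptors of the template. For fixed $q$ the time becomes polynomial.

**Theorem 7.** *For minimal hitting sets of hypergraphs whose edges have at most $q\ge2$ elements, $q$-Next can be solved deterministically in time $(mk)^{q-1}N^{O(1)}$.*

*Proof.* These hypergraphs have a polynomial-time $q$-solver [4]. Build a tree of depth at most $q-1$ with root $(\emptyset,V)$, using only the exchanges $(K\cup(g-v),\ Z-v)$ for $g\in G(Z)$ and $v\in g\setminus K$. It has $O((mk)^{q-1})$ nodes.

At each node take as candidates the sets $K\cup(Z\setminus O)$ for $O\in\mathcal O(k,1)$. Also take the set $K^+$ obtained by adding to $K$ all elements of $Z$ that lie in edges missed by $K$. Call the solver on the candidates that are free covers, and return the lightest answer.

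For a lightest new minimal cover $X$, follow the exchanges of Lemma 3 with $S=K\cup X$. If $\theta(K\cup X,Z)\ge w(X)$ at some node, Lemma 2 gives a free candidate containing $X$, as in Theorem 4.

Otherwise we reach depth $q-1$ with $w(K\setminus X)\le(q-1)w(X)$. Every edge missed by $K$ contains the element deleted at each exchange, because the corresponding $g$ meets that edge. These $q-1$ elements are distinct and lie outside $Z$. The edge therefore has at most one element in $Z$, and this element must belong to $X$.

Thus $K^+$ is a cover inside the free set $K\cup X$, and its weight is at most $q\,w(X)$. ∎

## 6 Conclusions

The representative rules of a template can be generated in incremental quasi-polynomial time, with the greedy guarantee holding at every position of the list. Under the assumption of Theorem 1, this factor is asymptotically optimal. More generally, for polymatroid functions of polynomially bounded rank, a guarantee for finding one cover inside any given set carries over unchanged to ranking all minimal covers.

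Two questions remain. The lossless reduction uses $m^{O(\log r\log2k)}$ solver calls, while Theorem 2 forces only $r^{\Omega(\log k)}$ queries, and we do not know which is closer to the truth. Also, the polynomial supplied by Lemma 2 has very large degree. A smaller separating family would be needed to make the deterministic algorithms practical.

## References

1. H. S. Nguyen, S. H. Nguyen. Rough sets and association rule generation. *Fundamenta Informaticae* 40 (1999).
2. Z. Ajami, S. Cohen. Enumerating minimal weight set covers. *Proc. ICDE*, 2019.
3. N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity* 5 (1995).
4. R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms* 2 (1981).
5. E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan. An inequality for polymatroid functions and its applications. *Discrete Applied Mathematics* 131 (2003).
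6. E. Boros, V. Gurvich, P. L. Hammer. Dual subimplicants of positive Boolean functions. *Optimization Methods and Software* 10 (1998).
7. E. Boros, V. Gurvich, L. Khachiyan, K. Makino. Dual-bounded generating problems: partial and multiple transversals of a hypergraph. *SIAM Journal on Computing* 30 (2001).
8. L. Cai, S. M. Chan, S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. *Proc. IWPEC*, 2006.
9. S. Cohen, B. Kimelfeld, Y. Sagiv. Generating all maximal induced subgraphs for hereditary and connected-hereditary graph properties. *Journal of Computer and System Sciences* 74 (2008).
10. I. Dinur, D. Steurer. Analytical approach to parallel repetition. *Proc. STOC*, 2014.
11. R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences* 66 (2003).
12. M. L. Fredman, L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21 (1996).
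13. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43 (2006).
14. B. Hörmann, M. Schirneck. Minimal-to-maximal conversion search is not output-polynomial. arXiv:2608.02159.
15. Y. Kobayashi, K. Kurita, K. Wasa. Efficient constant-factor approximate enumeration of minimal subsets for monotone properties with weight constraints. arXiv:2009.08830.
16. Y. Kobayashi, K. Kurita, K. Wasa. Polynomial-delay enumeration of large maximal common independent sets in two matroids and beyond. arXiv:2307.08948.
17. E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18 (1972).
18. N. Linial, M. Luby, M. Saks, D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica* 17 (1997).
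19. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2 (1982).
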